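# A single-gradient algorithm for nonnegative tensor decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization methods for the nonnegative canonical polyadic decomposition (CPD) spend most of their time evaluating gradients. We ask how many evaluations are needed. In the exact case, one is enough. Under the classical rank conditions, the gradient at one structured random feasible point yields the CPD through an $R\times R$ eigenvalue problem, with no initial guess. For every format and rank, one function value and one gradient determine a generic tensor of that rank. For data at a small distance $\eta$ from a well-conditioned exact tensor, we give an algorithm that comes within $(C\eta/\sqrt k)^k$ of the global minimizer after $k$ gradients, with $C$ independent of the dimensions. We prove that in high dimension no first-order method, randomized or not, improves on this except in the value of $C$.

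## I. Introduction

Let $\mathcal T$ be a real $I_1\times\cdots\times I_N$ tensor with $N\ge3$. Collect $R$ weights and $NR$ factor vectors in $\mathbf x=(\mathbf a,\boldsymbol\lambda)\in\mathbb R^{d+R}$, where $d=R\sum_nI_n$, and set

$$\Phi(\mathbf x)=\sum_{r=1}^R\lambda_r\,\mathbf a_r^{(1)}\circ\cdots\circ\mathbf a_r^{(N)},\qquad F(\mathbf x)=\Phi(\mathbf x)-\mathcal T .$$

The normalized nonnegative CPD problem is

$$\operatorname*{minimize}_{\mathbf x\in\mathcal C}\ f(\mathbf x):=\tfrac12\|F(\mathbf x)\|^2,\qquad \mathcal C=\{\mathbf x\ge0\mid\|\mathbf a_r^{(n)}\|=1\ \ \forall n,r\}.\tag{1}$$

Vervliet, Themelis, Patrinos and De Lathauwer [1] solve (1) by a proximal Gauss–Newton (GN) method. They prove $Q$-quadratic convergence near an exact solution, so that $O(\log\log(1/\varepsilon))$ further gradients give accuracy $\varepsilon$ once the iterates are close. They compare methods by the number of gradients, which dominate the cost, and they observe that runs may end in local optima.

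This leads us to ask for the smallest number of gradients with which any method can find the global optimum. A *call* returns $f(\mathbf x)$ and $\nabla f(\mathbf x)$ at a point $\mathbf x\in\mathbb R^{d+R}$ of our choice. As in [1], the point need not be feasible. There is no other access to $\mathcal T$, and all computations are exact.

In this paper we show that one call suffices in the exact case (Section II). In the inexact case with small residual, we determine the best error attainable with $k$ calls in high dimension, up to a constant factor per call (Sections IV and V). The main idea is to place the third-mode vectors of the query on a line. The gradient then consists of interpolation data for a matrix pencil.

### A. Related work

Computing a CPD from a pencil of two slice mixtures is classical [2], [3]. Its sensitivity to noise is studied in [4], [5]. Recovery from few measurements is known for designed projections and sampled entries [6], [7], [8]. The closest of these results is [6], which attains the order of the number of parameters. In our setting the measurements must be those of one gradient, which contains no more independent numbers than the model has parameters.

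A third-order gradient amounts to $3R$ tensor–vector–vector products. Tensor Krylov methods use about that many adaptive products to find the mode subspaces, and in general $R^2$ more for the core [9]. For matrices, recovery from one left and one right sketch is the Wedderburn or generalized Nyström formula [9], [10]. The divided differences in Algorithm I are borrowed from the Loewner framework for rational interpolation [11].

With nonzero residual, GN is in general only linearly convergent. Newton's method restores fast local convergence [12], but it uses contractions of $\mathcal T$ that a gradient does not supply. Our refinement step is a structured secant method in the spirit of [13]. Its analysis follows the Frobenius-norm technique of [14], [15], and local rates of the form $k^{-k/2}$ appear in [15]. What we add is a global, dimension-free guarantee for (1) and a matching lower bound. The lower bound uses a spiked Gaussian matrix and conditioning on past queries, as in [16], [17].

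### B. Notation

Outer and entrywise products are written $\circ$ and $*$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The Jacobian $\mathbf J(\mathbf x)$ of $F$ and the Gramian $\mathbf G=\mathbf J^\top\mathbf J$ do not depend on $\mathcal T$. We write $\operatorname{err}(\mathbf x,\mathbf y)$ for the minimum of $\|\mathbf x-\mathbf y\|$ over the orderings of the $R$ terms. For $\mathbf x\in\mathcal C$, we let $\mathcal L(\mathbf x)$ be the space of all $\mathbf h\in\mathbb R^{d+R}$ with $\mathbf h_r^{(n)}\perp\mathbf a_r^{(n)}$ for all $n,r$.

## II. A single-gradient method

Consider a query $\mathbf x$ with unit weights and factor matrices $\mathbf P^{(n)}$. Since $\nabla f(\mathbf x)=\mathbf J(\mathbf x)^\top\Phi(\mathbf x)-\mathbf J(\mathbf x)^\top\mathcal T$, the gradient reveals matrices $\mathbf M^{(n)}\in\mathbb R^{I_n\times R}$ whose $r$th column $\mathbf m_r^{(n)}$ is $\mathcal T$ contracted with all $\mathbf p_r^{(l)}$, $l\ne n$. Normalizing the query only rescales these columns by known factors, so a nonnegative query can be made in $\mathcal C$. If $\mathcal T=\sum_{s=1}^R\mathbf b_s^{(1)}\circ\cdots\circ\mathbf b_s^{(N)}$, then

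$$\mathbf M^{(n)}=\mathbf B^{(n)}\mathbf W^{(n)\top},\qquad \mathbf W^{(n)}=\mathop{*}_{l\ne n}\mathbf Z^{(l)},\qquad \mathbf Z^{(l)}=\mathbf P^{(l)\top}\mathbf B^{(l)}.\tag{2}$$

It is therefore enough to find the $R\times R$ matrices $\mathbf Z^{(l)}$. We leave $\mathbf P^{(1)}$ and $\mathbf P^{(2)}$ free and take

$$\mathbf p_r^{(3)}=\mathbf u+r\mathbf v,\qquad \mathbf p_r^{(n)}=\mathbf w^{(n)}\quad(n\ge4),\qquad r=1,\dots,R.\tag{3}$$

The query is specified by $\mathbf q=(\mathbf P^{(1)},\mathbf P^{(2)},\mathbf u,\mathbf v,\mathbf w^{(4)},\dots,\mathbf w^{(N)})$.

> **Algorithm I** (CPD from one gradient)
>
> 1. Evaluate the gradient at (3) and extract $\mathbf M^{(1)},\dots,\mathbf M^{(N)}$.
> 2. With $\mathbf X=\mathbf P^{(1)\top}\mathbf M^{(1)}$ and $\mathbf Y=\mathbf M^{(2)\top}\mathbf P^{(2)}$, set
> $$(\mathbf K_1)_{rs}=\frac{Y_{rs}-X_{rs}}{r-s}\ \ (r\ne s),\qquad(\mathbf K_1)_{rr}=\mathbf v^\top\mathbf m_r^{(3)},\qquad \mathbf K_0=\mathbf X-\mathbf K_1\operatorname{diag}(1,\dots,R).$$
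> 3. Diagonalize $\mathbf K_0\mathbf K_1^{-1}=\mathbf U\operatorname{diag}(\boldsymbol\theta)\mathbf U^{-1}$.
> 4. Set $\mathbf Z^{(1)}=\mathbf U$, $\mathbf Z^{(2)}=(\mathbf U^{-1}\mathbf K_1)^\top$, $Z^{(3)}_{rs}=r+\theta_s$, and $Z^{(n)}_{rs}=1$ for $n\ge4$. Form $\mathbf W^{(n)}$ as in (2) and $\mathbf B^{(n)}=\mathbf M^{(n)}(\mathbf W^{(n)})^{-\top}$.
> 5. Return $\mathbf a_r^{(n)}=|\mathbf b_r^{(n)}|/\|\mathbf b_r^{(n)}\|$, with entrywise modulus, and $\lambda_r=\prod_n\|\mathbf b_r^{(n)}\|$.

We call a run *regular* if $\mathbf K_1$ is invertible, the $\theta_s$ are real and distinct, and all $\mathbf W^{(n)}$ are invertible.

**Lemma 1 (Regular runs are exact).** *If $\mathcal T$ is a sum of $R$ real rank-1 terms and the run is regular, then step 4 produces those terms, in some order.*

*Proof.* View $\mathcal T$ as a multilinear form and define the pencil

$$K(t)_{rs}=\mathcal T\bigl(\mathbf p_r^{(1)},\mathbf p_s^{(2)},\mathbf u+t\mathbf v,\mathbf w^{(4)},\dots,\mathbf w^{(N)}\bigr).$$

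Each entry is affine in $t$, with $X_{rs}=K(s)_{rs}$ and $Y_{rs}=K(r)_{rs}$. For $r\neq s$ these are its values at two different points. For $r=s$ its slope is $\mathbf v^\top\mathbf m_r^{(3)}$. Hence $\mathbf K(t)=\mathbf K_0+t\mathbf K_1$.

Let $\mathbf B^{(n)}$ and $\mathbf Z^{(n)}$ now refer to the given decomposition. Then

$$\mathbf K(t)=\mathbf Z^{(1)}\operatorname{diag}_s\Bigl((\mathbf u+t\mathbf v)^\top\mathbf b_s^{(3)}\prod_{n\ge4}\mathbf w^{(n)\top}\mathbf b_s^{(n)}\Bigr)\mathbf Z^{(2)\top}.$$

Since $\mathbf K_1$ is invertible, so are $\mathbf Z^{(1)}$ and $\mathbf Z^{(2)}$, and the numbers $\mathbf v^\top\mathbf b_s^{(3)}$ and $\mathbf w^{(n)\top}\mathbf b_s^{(n)}$ are nonzero. Scale these numbers to one, compensating in mode 2. This gives

$$\mathbf K_1=\mathbf Z^{(1)}\mathbf Z^{(2)\top},\qquad \mathbf K_0\mathbf K_1^{-1}=\mathbf Z^{(1)}\operatorname{diag}_s(\mathbf u^\top\mathbf b_s^{(3)})(\mathbf Z^{(1)})^{-1}.\tag{4}$$

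The eigenvalues are simple. After reordering the terms and moving scalars between modes 1 and 2, we thus have $\mathbf Z^{(1)}=\mathbf U$ and $\theta_s=\mathbf u^\top\mathbf b_s^{(3)}$. Step 4 then uses the true $\mathbf Z^{(n)}$, and by (2) it finds the true $\mathbf B^{(n)}$. ∎

**Theorem 2 (One gradient suffices).** *Let $\mathcal T=\Phi(\mathbf x^\star)$, where $\mathbf x^\star\in\mathcal C$ has positive weights. Suppose that its factor matrices $\mathbf A^{(1)},\mathbf A^{(2)}$ have full column rank and that no two columns of $\mathbf A^{(3)}$ are collinear. Then Algorithm I returns $\mathbf x^\star$, up to order, for all $\mathbf q$ outside the zero set of a nonzero polynomial. In particular, a feasible query built from independent uniform entries in $(0,1)$ succeeds with probability one.*

*Proof.* Absorb the weights in mode 2 to obtain factors $\mathbf B^{(n)}$. By the preceding proof, the run is regular if none of the following polynomials in $\mathbf q$ vanishes:

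- $\det\mathbf Z^{(1)}$, $\det\mathbf Z^{(2)}$, $\mathbf v^\top\mathbf b_s^{(3)}$ and $\mathbf w^{(n)\top}\mathbf b_s^{(n)}$;
- $(\mathbf u^\top\mathbf b_r^{(3)})(\mathbf v^\top\mathbf b_s^{(3)})-(\mathbf u^\top\mathbf b_s^{(3)})(\mathbf v^\top\mathbf b_r^{(3)})$ for $r\ne s$;
- $\det\mathbf W^{(n)}$.

Those in the first two groups are nonzero polynomials by assumption. For the last group, choose $\mathbf P^{(1)},\mathbf P^{(2)}$ with $\mathbf Z^{(1)}=\mathbf Z^{(2)}=\mathbf I$. Every $\mathbf W^{(n)}$ is then diagonal, with nonzero diagonal entries for generic $\mathbf u,\mathbf v,\mathbf w^{(l)}$. Lemma 1 concludes the proof. ∎

The data have no redundancy. By [1, Lem. 2] the Jacobian at the query has rank at most $d+R-NR$, which is the dimension of $\mathcal C$.

Theorem 2 requires $R\le\min(I_1,I_2)$. The next result holds for all ranks. It also uses the function value, and it does not come with an efficient algorithm.

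**Theorem 3 (One call at any rank).** *Fix any format and any $R$. For almost every pair $(\mathbf x,\mathbf y)$, the tensor $\mathcal T=\Phi(\mathbf y)$ is the only tensor of rank at most $R$ that produces the answer $(f(\mathbf x),\nabla f(\mathbf x))$.*

*Proof.* Write $L_{\mathbf x}\mathcal T=\mathbf J(\mathbf x)^\top\mathcal T$. This vector determines $\langle\Phi(\mathbf x),\mathcal T\rangle$, so the answer is equivalent to $(L_{\mathbf x}\mathcal T,\|\mathcal T\|)$.

Let $m$ be the maximal rank of $\mathbf J$. The complex Zariski closure $\Sigma$ of the range of $\Phi$ is irreducible of dimension $m$. The matrix $\mathbf J(\mathbf x)^\top\mathbf J(\mathbf y)$ has rank $m$ at some pair with $\mathbf x=\mathbf y$, hence at almost every pair. For almost every $\mathbf x$, the image $L_{\mathbf x}\Sigma$ therefore has dimension $m$, and $L_{\mathbf x}$ is generically finite on $\Sigma$. Thus, for almost every pair, $L_{\mathbf x}\mathcal T\ne0$ and the set

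$$\mathcal F(\mathbf x,\mathbf y)=\{\mathcal T'\text{ of rank}\le R\mid L_{\mathbf x}\mathcal T'=L_{\mathbf x}\mathcal T\}$$

is finite. Fix such a pair.

Let $g=(g_1,\dots,g_N)\in\prod_n\mathrm{GL}(I_n)$ act on the mode-$n$ vectors of $\mathbf y$ by $g_n$ and on those of $\mathbf x$ by $g_n^{-\top}$. By (2), $\mathcal F(g\cdot(\mathbf x,\mathbf y))=g\mathcal F(\mathbf x,\mathbf y)$. Take $\mathcal T'\neq\mathcal T$ in $\mathcal F(\mathbf x,\mathbf y)$. Since $L_{\mathbf x}\mathcal T\neq0$, also $\mathcal T'\ne-\mathcal T$. The polynomial $\|g\mathcal T\|^2-\|g\mathcal T'\|^2$ in the entries of $g$ is then nonzero, because at $g_n=\mathbf e_1\mathbf c_n^\top$ it equals

$$(\mathcal T-\mathcal T')(\mathbf c_1,\dots,\mathbf c_N)\cdot(\mathcal T+\mathcal T')(\mathbf c_1,\dots,\mathbf c_N).$$

So the conclusion holds at $g\cdot(\mathbf x,\mathbf y)$ for almost every $g$.

Let $\mathcal B$ be the semialgebraic set of pairs at which the conclusion fails. By Fubini's theorem, $g^{-1}\mathcal B$ is a null set for some $g$. Hence so is $\mathcal B$. ∎

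Under the hypotheses of the local theory in [1], Newton's method extracts the solution from one gradient, again at any rank.

**Theorem 4 (Local recovery).** *Let $\mathbf x^\star\in\mathcal C$ have positive weights, with $F(\mathbf x^\star)=0$ and $\dim\operatorname{null}\mathbf G(\mathbf x^\star)=NR$. For $\mathbf x\in\mathcal C$ close enough to $\mathbf x^\star$, let $\Pi$ be the orthogonal projector onto $\mathcal L(\mathbf x)$. Then Newton's method for*

$$\Pi\bigl[\nabla f(\mathbf x)+\mathbf J(\mathbf x)^\top(\Phi(\mathbf y)-\Phi(\mathbf x))\bigr]=0,\qquad\mathbf y\in\mathbf x+\mathcal L(\mathbf x),\tag{5}$$

*started at $\mathbf x$, converges $Q$-quadratically to a rescaling of $\mathbf x^\star$. It uses $\mathcal T$ only through $\nabla f(\mathbf x)$.*

*Proof.* The bracket equals $\mathbf J(\mathbf x)^\top F(\mathbf y)$. The rescaling of $\mathbf x^\star$ that lies in $\mathbf x+\mathcal L(\mathbf x)$ is therefore a root, and it tends to $\mathbf x^\star$ as $\mathbf x$ does. The null space of $\mathbf G(\mathbf x^\star)$ consists of the infinitesimal rescalings [1, Lem. 2], so it meets $\mathcal L(\mathbf x^\star)$ trivially. Hence the derivative $\Pi\mathbf J(\mathbf x)^\top\mathbf J(\mathbf y)$ has a uniformly bounded inverse on $\mathcal L(\mathbf x)$ for $\mathbf x,\mathbf y$ near $\mathbf x^\star$. It is also uniformly Lipschitz in $\mathbf y$, so the local convergence theorem for Newton's method applies. ∎

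The first Newton step on (5) is a GN step. GN would then evaluate a new gradient, although the old one already determines the solution.

## III. Stability

Call $\mathbf x^\circ\in\mathcal C$ *$\kappa$-conditioned* if its weights lie in $[1/\kappa,1]$ and the matrices $\mathbf A^{(1)}$, $\mathbf A^{(2)}$ and $[\mathbf a_r^{(3)},\mathbf a_s^{(3)}]$, $r\ne s$, have full column rank with smallest singular value at least $1/\kappa$.

In this section and the next, $C$ denotes a number $(2\kappa R)^c$, where $c$ depends only on $N$ and may change between occurrences. We write $O(t)$ for a quantity of norm at most $Ct$, and call $\eta$ *small* if $\eta\le1/C$. These constants do not depend on the dimensions $I_n$.

**Lemma 5 (Stability of Algorithm I).** *Let $\mathbf x^\circ$ be $\kappa$-conditioned and let $\|\mathcal T-\Phi(\mathbf x^\circ)\|\le\eta$ with $\eta$ small. If $\mathbf q$ is standard Gaussian, then with probability at least $9/10$ the run is regular and, after reordering, the rank-1 terms of step 4 are within $O(\eta)$ of those of $\mathbf x^\circ$ and the returned point is $\mathbf x^\circ+O(\eta)$.*

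*Proof.* Let $\mathbf B^{(n)},\mathbf Z^{(n)},\mathbf W^{(n)}$ refer to $\Phi(\mathbf x^\circ)$, with the weights absorbed in mode 2. We claim that with probability at least $19/20$:

1. the entries of all $\mathbf Z^{(n)}$ and the numbers $\mathbf u^\top\mathbf b_s^{(3)}$, $\mathbf v^\top\mathbf b_s^{(3)}$ have modulus in $[1/C,C]$;
2. the ratios $\theta_s=\mathbf u^\top\mathbf b_s^{(3)}/\mathbf v^\top\mathbf b_s^{(3)}$ are at least $1/C$ apart;
3. $\mathbf Z^{(1)}$, $\mathbf Z^{(2)}$ and all $\mathbf W^{(n)}$ have inverses of norm at most $C$.

Each part follows from a union bound over scalar Gaussians. In the first, the standard deviations lie in $[1/\kappa,R+1]$. In the second, given $\mathbf v$, the difference $\theta_r-\theta_s$ has standard deviation at least $1/(\kappa|\mathbf v^\top\mathbf b_s^{(3)}|)$.

For the third, the squared Frobenius norm of an inverse is the sum of the inverse squared distances of each row to the span of the others. For row $r$ of $\mathbf W^{(n)}$, pick $l\in\{1,2\}\setminus\{n\}$ and condition on everything except $\mathbf p_r^{(l)}$. This fixes the other rows, and a unit vector $\boldsymbol\nu$ orthogonal to them. The distance is at least

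$$|\mathbf p_r^{(l)\top}\mathbf B^{(l)}(\boldsymbol\nu*\boldsymbol\omega)|,\qquad\omega_s=\prod_{i\ne l,n}Z_{rs}^{(i)}.$$

This is the modulus of a Gaussian with standard deviation at least $\kappa^{-2}\min_s|\omega_s|$, which the first part bounds below. The matrices $\mathbf Z^{(1)},\mathbf Z^{(2)}$ correspond to $\boldsymbol\omega=\mathbf 1$. This proves the claim.

Next, the error in a column of $\mathbf M^{(n)}$, in an entry of $\mathbf X$ or $\mathbf Y$, or in $\mathbf v^\top\mathbf m_r^{(3)}$ is a contraction of $\mathcal T-\Phi(\mathbf x^\circ)$ with independent centered Gaussian vectors. These have covariance $\mathbf I$, except that the one in mode 3 may have covariance up to $(1+R^2)\mathbf I$. The mean square of each error is thus at most $(1+R^2)\eta^2$. By Markov's inequality, all these errors are $O(\eta)$ with probability at least $19/20$.

Assume both events, and scale the exact factors as in (4). Their column norms remain in $[1/C,C]$. The computed pencil satisfies

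$$(\mathbf Z^{(1)})^{-1}\mathbf K_0\mathbf K_1^{-1}\mathbf Z^{(1)}=\operatorname{diag}(\boldsymbol\theta)+O(\eta).$$

The Gershgorin discs of this real matrix are disjoint. Its eigenvalues are therefore real, simple and equal to $\theta_s+O(\eta)$, and by the gap bound it has eigenvectors $\mathbf e_s+O(\eta)$. The terms computed in step 4 do not depend on the scaling of the eigenvectors, so we may take $\mathbf U=\mathbf Z^{(1)}+O(\eta)$. Step 4 then produces $\mathbf W^{(n)}+O(\eta)$ and $\mathbf B^{(n)}+O(\eta)$. Each exact column is a multiple of a nonnegative unit vector, and the entrywise modulus is nonexpansive. Hence step 5 returns $\mathbf x^\circ+O(\eta)$. ∎

Lemmas 1 and 5 also give the conditioning estimates needed below. Estimates of this kind are known; see [4].

**Lemma 6 (Conditioning).** *Let $\mathbf x^\circ$ be $\kappa$-conditioned.*

*(i) If $\mathbf y\in\mathcal C$ and $\|\Phi(\mathbf y)-\Phi(\mathbf x^\circ)\|\le\eta$ with $\eta$ small, then $\operatorname{err}(\mathbf y,\mathbf x^\circ)=O(\eta)$.*

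*(ii) $\|\mathbf J(\mathbf x^\circ)\mathbf h\|\ge\|\mathbf h\|/C$ for all $\mathbf h\in\mathcal L(\mathbf x^\circ)$.*

*Proof.* Apply Lemma 5 to $\mathcal T=\Phi(\mathbf y)$ and fix a query for which its conclusion holds. By Lemma 1 the computed terms are those of $\mathbf y$, which gives (i).

For (ii), do the same with $\mathbf y=\mathbf x^\circ+t\mathbf h$, noting that Lemma 1 allows signed terms. For small $t$ the terms are matched in their given order. Letting $t\to0$ shows that the derivative of each term is $O(\|\mathbf J(\mathbf x^\circ)\mathbf h\|)$. The derivative of term $r$ is a sum of $N+1$ orthogonal tensors, and its squared norm is $h_{\lambda_r}^2+\lambda_r^2\sum_n\|\mathbf h_r^{(n)}\|^2$. Summing over $r$ proves (ii). ∎

## IV. An algorithm for the inexact case

We now refine the output of Algorithm I. The spheres are replaced by fixed tangent planes, which makes the feasible set convex. The part of the Hessian that GN omits is learned from gradient differences.

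> **Algorithm II** (Nonnegative CPD from $k$ gradients)
>
> 1. Compute $\mathbf x^1$ by Algorithm I with a standard Gaussian $\mathbf q$. Set $\mathcal D=\{\mathbf y\in\mathbf x^1+\mathcal L(\mathbf x^1)\mid\mathbf y\ge0\}$ and $\mathbf S_1=\mathbf 0$.
> 2. For $j=1,\dots,k-1$:
>    - Evaluate $\nabla f(\mathbf x^j)$.
>    - If $j>1$, set $\mathbf r_{j-1}=\nabla f(\mathbf x^{j})-\nabla f(\mathbf x^{j-1})-\mathbf H_{j-1}\mathbf s_{j-1}$ and
>    $$\mathbf S_{j}=\mathbf S_{j-1}+\frac{\mathbf r_{j-1}\mathbf s_{j-1}^\top+\mathbf s_{j-1}\mathbf r_{j-1}^\top}{2\|\mathbf s_{j-1}\|^2}.$$
>    - With $\mathbf H_j=\mathbf G(\mathbf x^j)+\mathbf S_j$, let $\mathbf s_j$ minimize $\nabla f(\mathbf x^j)^\top\mathbf s+\frac12\mathbf s^\top\mathbf H_j\mathbf s$ subject to $\mathbf x^j+\mathbf s\in\mathcal D$.
>    - Set $\mathbf x^{j+1}=\mathbf x^j+\mathbf s_j$, and leave the loop if $\mathbf s_j=0$.
> 3. Return the last iterate, rescaled to a point $\mathbf z^k\in\mathcal C$.

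**Theorem 7 (Error after $k$ gradients).** *Let $\mathbf x^\circ$ be $\kappa$-conditioned and let $\|\mathcal T-\Phi(\mathbf x^\circ)\|\le\eta\le1/C$. Then (1) has a global minimizer $\mathbf x^\star$ that is unique up to order. With probability at least $9/10$, Algorithm II satisfies*

$$\operatorname{err}(\mathbf z^k,\mathbf x^\star)\le\Bigl(\frac{C\eta}{\sqrt k}\Bigr)^k\qquad\text{for all }k\ge1.$$

*Proof.* A minimizer exists because $\|\Phi(\mathbf x)\|\ge\|\boldsymbol\lambda\|$ on $\mathcal C$. Let $\mathbf x^\star$ be any minimizer. Then $\|F(\mathbf x^\star)\|\le\eta$, so after reordering $\mathbf x^\star=\mathbf x^\circ+O(\eta)$ by Lemma 6(i). On the event of Lemma 5, also $\mathbf x^1=\mathbf x^\circ+O(\eta)$. Thus $\mathbf x^\star$ has a rescaling $\bar{\mathbf x}=\mathbf x^\circ+O(\eta)$ in $\mathcal D$. It minimizes $f$ on $\mathcal D$, since every point of $\mathcal D$ is a rescaled point of $\mathcal C$.

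By multilinearity, the derivatives of $\Phi$ up to order three have operator norm $O(1)$ on the unit ball around $\mathbf x^\circ$. Hence $\mathbf G$ and $\nabla^2f$ have a Lipschitz constant $L=O(1)$ there. Unit vectors of $\mathcal L(\mathbf x^1)$ are within $O(\eta)$ of $\mathcal L(\mathbf x^\circ)$. By Lemma 6(ii), there is therefore $\mu\ge1/C$ such that $\mathbf G\succeq2\mu\mathbf I$ and $\nabla^2f\succeq\mu\mathbf I$ on $\mathcal L(\mathbf x^1)$, throughout a ball of radius $1/C$ around $\mathbf x^\circ$.

The matrix $\bar{\mathbf S}=\nabla^2f(\bar{\mathbf x})-\mathbf G(\bar{\mathbf x})$ has at most $R(N+1)^2$ nonzero blocks. Each is a contraction of $F(\bar{\mathbf x})$ with vectors of norm $O(1)$, possibly times a weight. Consequently $\|\bar{\mathbf S}\|_F=O(\eta)$.

Put $e_j=\|\mathbf x^j-\bar{\mathbf x}\|$, $\mathbf D_j=\mathbf S_j-\bar{\mathbf S}$, $\delta_j=\|\mathbf D_j\|_F$ and $\Delta=\delta_1+4Le_1=O(\eta)$. We prove by induction that $e_j\le2^{1-j}e_1$ and $\delta_j\le\Delta$. If this holds up to $j$, then $\mathbf H_j\succeq\mu\mathbf I$ on $\mathcal L(\mathbf x^1)$, so $\mathbf s_j$ is well defined. Moreover,

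$$\|\mathbf H_j-\nabla^2f(\mathbf y)-\mathbf D_j\|\le2Le_j\qquad\text{whenever }\|\mathbf y-\bar{\mathbf x}\|\le e_j.\tag{6}$$

Adding the optimality conditions of $\mathbf x^{j+1}$ and $\bar{\mathbf x}$ on $\mathcal D$ gives

$$\langle\nabla f(\mathbf x^j)+\mathbf H_j\mathbf s_j-\nabla f(\bar{\mathbf x}),\ \mathbf x^{j+1}-\bar{\mathbf x}\rangle\le0.\tag{7}$$

Write $\mathbf s_j=(\mathbf x^{j+1}-\bar{\mathbf x})-(\mathbf x^j-\bar{\mathbf x})$ in (7) and use (6). This yields $\mu e_{j+1}\le(\delta_j+2Le_j)e_j$, so $e_{j+1}\le e_j/2$ for small $\eta$. In particular, $\mathbf s_j=0$ implies $\mathbf x^j=\bar{\mathbf x}$.

Otherwise let $\hat{\mathbf s}=\mathbf s_j/\|\mathbf s_j\|$ and $\tau_j=\|\mathbf D_j\hat{\mathbf s}\|$. By (6), $\mathbf r_j/\|\mathbf s_j\|$ is within $2Le_j$ of $-\mathbf D_j\hat{\mathbf s}$. The symmetric part of $\mathbf D_j\hat{\mathbf s}\hat{\mathbf s}^\top$ has Frobenius norm at most $\tau_j$ and inner product $\tau_j^2$ with $\mathbf D_j$. The update therefore gives

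$$\delta_{j+1}\le(\delta_j^2-\tau_j^2)^{1/2}+2Le_j.\tag{8}$$

Hence $\delta_{j+1}\le\delta_1+2L\sum_{i\le j}e_i\le\Delta$, which closes the induction.

Squaring (8) and summing shows that $\sum_j\tau_j^2=O(\eta^2)$. Next substitute $\nabla f(\mathbf x^j)+\mathbf H_j\mathbf s_j=\nabla f(\mathbf x^{j+1})-\mathbf r_j$ in (7). Strong convexity and $\|\mathbf s_j\|\le2e_j$ give

$$\mu e_{j+1}\le\|\mathbf r_j\|\le2(\tau_j+2Le_j)\,e_j.$$

So $e_k$ is at most the product of the $k$ numbers $e_1$ and $2(\tau_j+2Le_j)/\mu$, $j<k$. Their squares sum to $O(\eta^2)$, and the inequality of arithmetic and geometric means gives $e_k\le(C\eta/\sqrt k)^k$. The final rescaling is $O(1)$-Lipschitz near $\bar{\mathbf x}$ and maps it to $\mathbf x^\star$. Uniqueness follows because the iterates do not depend on the choice of $\mathbf x^\star$. ∎

No strict complementarity is needed, and the constants do not depend on the size of the smallest positive factor entry.

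## V. Complexity

For fixed $N$, Algorithm I costs one gradient and $O(R^2\sum_nI_n)$ further operations, including an $R\times R$ eigenvalue problem. Each later step of Algorithm II costs one gradient and a strongly convex quadratic program that does not access $\mathcal T$. The next theorem shows that the number of gradients is optimal.

**Theorem 8 (Lower bound).** *There are absolute constants $c_0,c_1>0$ with the following property. Let $k\ge1$, $0<\eta\le1/50$, $I_1,I_2\ge c_1Rk$ and $I_3\ge R$. For every randomized algorithm that makes $k$ calls, there is a tensor within $\eta$ of some $\Phi(\mathbf x^\circ)$ with $\mathbf x^\circ$ $1$-conditioned, whose minimizer $\mathbf x^\star$ is unique up to order, and on which the output $\mathbf z$ satisfies*

$$\operatorname{err}(\mathbf z,\mathbf x^\star)\ge\Bigl(\frac{c_0\eta}{\sqrt{Rk}}\Bigr)^k$$

*with probability at least $9/10$.*

*Proof.* By averaging, it suffices to treat a deterministic measurable algorithm on a random tensor.

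*The instance.* Let $m$ be $Rk$ times a large absolute integer. Let $\boldsymbol\sigma\in\{\pm1\}^m$ be uniform, and let $\mathbf g$ be the normalization of $2\cdot\mathbf 1+\boldsymbol\sigma$. Its entries are at least $1/(3\sqrt m)$. Independently, let $\boldsymbol\Gamma$ be standard Gaussian in the space of symmetric $m\times m$ matrices with the Frobenius inner product. Padding with zeros, set

$$\mathbf V=\mathbf g\mathbf g^\top+\frac\eta m\boldsymbol\Gamma,\qquad \mathcal T=\Bigl(\mathbf V\circ\mathbf e_1+\sum_{r=2}^R\mathbf e_{m+r-1}\circ\mathbf e_{m+r-1}\circ\mathbf e_r\Bigr)\circ\mathbf e_1\circ\cdots\circ\mathbf e_1 .$$

Let $E$ be the event that $\|\boldsymbol\Gamma\|_F\le m$ and $\|\boldsymbol\Gamma\mathbf g\|\le10\sqrt m$. Since $\|\boldsymbol\Gamma\|_F^2\sim\chi^2_{m(m+1)/2}$ and $\mathbb E\|\boldsymbol\Gamma\mathbf g\|^2=(m+1)/2$, we have $\Pr(E)\ge0.98$.

On $E$, the tensor is within $\eta$ of the $1$-conditioned exact tensor obtained with $\boldsymbol\Gamma=\mathbf 0$. The largest eigenvalue $\mu$ of $\mathbf V$ lies in $[1-\eta,1+\eta]$, and the others lie in $[-\eta,\eta]$. Its unit eigenvector $\mathbf b$, signed so that $\mathbf b^\top\mathbf g\ge0$, satisfies

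$$\|\mathbf b-\mathbf g\|\le\sqrt2\sin\angle(\mathbf b,\mathbf g)\le\frac{\sqrt2\,\|\mathbf V\mathbf g-\mathbf g\|}{1-\eta}<\frac1{3\sqrt m}.\tag{9}$$

Hence $\mathbf b>0$. By the Eckart–Young theorem, the unique best rank-$R$ approximation of the mode-1 unfolding replaces $\mathbf V$ by $\mu\mathbf b\mathbf b^\top$. This tensor has a nonnegative CPD with $R$ terms, which is unique by Lemma 1 and Theorem 2. So $\mathbf x^\star$ is unique, and $\mathbf b$ is one of its mode-1 vectors.

*Queried subspaces.* The answer to a call is determined by $\|\mathbf V\|_F$ and the products of $\mathbf V$ with $2R$ vectors, namely the leading $m$ coordinates of the query vectors in modes 1 and 2. For $j\le k$, let $Q_j$ be the span of $\mathbf 1$ and these vectors from the first $j$ calls. Let $Q_{k+1}$ include in addition the leading parts of the mode-1 output vectors. Then $\dim Q_{k+1}\le m/2-1$. With $d_j=\operatorname{dist}(\mathbf b,Q_j)$, we have $\operatorname{err}(\mathbf z,\mathbf x^\star)\ge d_{k+1}$.

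The space $Q_1$ is deterministic, so the projection of $\boldsymbol\sigma$ onto it has mean square at most $2R+1$. With probability at least $0.99$ its squared norm is at most $m/2$, and then $\operatorname{dist}(\mathbf g,Q_1)\ge1/\sqrt{18}$. On $E$, (9) then gives $d_1\ge1/5$.

*Progress in one round.* For $1\le j\le k$, let $\mathbf y_j$ be a unit maximizer of $\mathbf y^\top\mathbf V\mathbf y$ on $Q_{j+1}$, chosen as a function of the compression of $\mathbf V$ to $Q_{j+1}$. Let $\mathbf h_j$ be its component orthogonal to $Q_j$, and let $\Pi_j$ be the projector onto $(Q_{j+1}+\mathbb R\mathbf g)^\perp$. Call round $j$ *lucky* if

$$\|\Pi_j\mathbf V\mathbf y_j\|<\frac{\eta\|\mathbf h_j\|}{4\sqrt m}.$$

On $E$, for a unit vector $\mathbf y$, the number $\mu-\mathbf y^\top\mathbf V\mathbf y$ lies between $1-2\eta$ and $1+2\eta$ times $\sin^2\angle(\mathbf y,\mathbf b)$. Hence $\sin\angle(\mathbf y_j,\mathbf b)\le1.05\,d_{j+1}$. It follows that

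$$\|\Pi_j\mathbf V\mathbf y_j\|\le\|(\mathbf V-\mu\mathbf I)\mathbf y_j\|\le2d_{j+1},\qquad d_j\le2d_{j+1}+\|\mathbf h_j\|.$$

If round $j$ is not lucky, these give $d_j\le(9\sqrt m/\eta)\,d_{j+1}$. If no round is lucky and $d_1\ge1/5$, then $d_{k+1}\ge(\eta/(45\sqrt m))^k$, as required.

*Lucky rounds are rare.* Fix $\mathbf g$. The norm $\|\mathbf V\|_F$ is a function of $\mathbf g^\top\boldsymbol\Gamma\mathbf g$ and $\omega=\|\boldsymbol\Gamma\|_F^2$. First consider the *$t$-run*, in which function values are computed with a fixed number $t$ in place of $\omega$. The algorithm is extended arbitrarily to such answers.

A $t$-run depends on $\boldsymbol\Gamma$ only through adaptively chosen linear functionals. Reveal first $\mathbf g^\top\boldsymbol\Gamma\mathbf g$ and the action of $\boldsymbol\Gamma$ on $Q_1$. Then, for $j=1,\dots,k$, reveal the compression of $\boldsymbol\Gamma$ to $Q_{j+1}$, followed by its action on $Q_{j+1}$.

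Once the compression is revealed, $\Pi_j\mathbf V\mathbf y_j$ is a known vector plus $(\eta/m)\Pi_j\boldsymbol\Gamma\mathbf h_j$. For $\mathbf w$ in the range of $\Pi_j$, the matrix $\mathbf w\mathbf h_j^\top+\mathbf h_j\mathbf w^\top$ is annihilated by every functional revealed so far. Thus $\Pi_j\boldsymbol\Gamma\mathbf h_j$ is conditionally a centered Gaussian with covariance $\frac12\|\mathbf h_j\|^2\Pi_j$, where $\Pi_j$ has rank $l\ge m/2$. Shifting a centered Gaussian cannot increase the probability of a centered ball [18]. The round is therefore lucky with probability at most

$$\Pr(\chi_l^2<m/8)\le(e^{3/4}/4)^{l/2}\le e^{-m/7},$$

by the Chernoff bound. So each $t$-run has a lucky round with probability at most $ke^{-m/7}$.

It remains to pass to the true run, in which $t=\omega$. Let $D=m(m+1)/2$. Orthonormalize the revealed functionals in order, and complete them to a basis. At most $D-2$ are revealed, since all of them vanish on the symmetric matrices supported on $(Q_{k+1}+\mathbb R\mathbf g)^\perp$. Thus the $t$-run has a lucky round exactly when the first $D-2$ coordinates $\boldsymbol\zeta_t$ of $\boldsymbol\Gamma$ lie in a certain set $B_t$.

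Each basis vector is determined by the earlier coordinates. By induction on the coordinates, passing to this basis preserves every rotation-invariant law. This applies both to the Gaussian law and to its conditional law given $\omega=t$. Consequently $(\boldsymbol\zeta_\omega,\omega)$ is distributed as $(\boldsymbol\zeta,\|\boldsymbol\zeta\|^2+\chi_2^2)$, with $\boldsymbol\zeta$ standard Gaussian and $\chi^2_2$ independent of it. The density of $\chi_2^2$ is at most $1/2$, so

$$\Pr(\boldsymbol\zeta_\omega\in B_\omega,\ \omega\le m^2)\le\frac12\int_0^{m^2}\Pr(\boldsymbol\zeta\in B_t)\,dt\le\frac{m^2k}{2}e^{-m/7}\le0.01.$$

The exceptional events have total probability at most $0.04$. ∎

Fix $N$, $R$ and $\kappa$, and let $0<\varepsilon\le\eta$ with $\eta$ sufficiently small. By Theorems 7 and 8, the number of gradients needed for accuracy $\varepsilon$, in the worst case over all dimensions, is

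$$\Theta\left(\frac{\log(1/\varepsilon)}{\log(1/\eta)+\log\log(1/\varepsilon)}\right).$$

In particular, no first-order method extends the $\log\log(1/\varepsilon)$ count of [1] to the inexact case uniformly in the dimensions. The noise in Theorem 8 is Gaussian, so the data may have small negative entries.

## VI. Example

We report no numerical experiments, but the following instance can be checked by hand. Take a $3\times3\times3$ tensor with $R=2$ and factor matrices

$$\mathbf B^{(1)}=\begin{bmatrix}1&1\\0&1\\2&1\end{bmatrix},\quad\mathbf B^{(2)}=\begin{bmatrix}1&0\\0&1\\1&2\end{bmatrix},\quad\mathbf B^{(3)}=\begin{bmatrix}1&2\\1&1\\3&0\end{bmatrix}.$$

The query $\mathbf P^{(1)}=\mathbf P^{(2)}=[\mathbf e_1,\mathbf e_2]$, $\mathbf u=\mathbf e_1$, $\mathbf v=\mathbf e_2$ yields

$$\mathbf M^{(1)}=\begin{bmatrix}2&4\\0&4\\4&4\end{bmatrix},\quad\mathbf M^{(2)}=\begin{bmatrix}2&0\\3&4\\8&8\end{bmatrix},\quad\mathbf M^{(3)}=\begin{bmatrix}1&2\\1&1\\3&0\end{bmatrix},\quad\mathbf K_1=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad\mathbf K_0=\begin{bmatrix}1&2\\0&2\end{bmatrix}.$$

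Step 3 gives $\boldsymbol\theta=(1,2)$ and $\mathbf U=\mathbf K_1$. Step 4 forms $\mathbf W^{(1)}=\operatorname{diag}(2,4)$, $\mathbf W^{(2)}=\left[\begin{smallmatrix}2&3\\0&4\end{smallmatrix}\right]$ and $\mathbf W^{(3)}=\mathbf I$, and recovers the three factor matrices.

## VII. Conclusion and future work

Under the classical rank conditions, an exact nonnegative CPD can be computed from one gradient and one small eigenvalue problem. With a small residual $\eta$, the optimal error after $k$ gradients in high dimension is $(\Theta(\eta)/\sqrt k)^k$, and it is attained with no initial guess.

For ranks beyond Theorem 2, one call still determines a generic tensor, but we can extract the decomposition efficiently only from a nearby query. An efficient global method for those ranks remains open. Our constants are polynomial in $\kappa R$ but have not been optimized. Since pencil methods can lose accuracy in floating-point arithmetic [5], a numerical study is also needed.
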